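# The Complexity of Definition and Interpolant Existence in the Triguarded Fragment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triguarded fragment, TGF, is an equality-free fragment of first-order logic in which guarded and two-variable quantification can be nested freely. We show that the existence of Craig interpolants and of explicit definitions is decidable in TGF, provided that every constant of the input may be used in the interpolant or definition. Both problems are then 3ExpTime-complete without constants and coN3ExpTime-complete with constants. In either case they become coN2ExpTime-complete when arities are bounded by a fixed $c\geq2$. All lower bounds hold already for defining a unary symbol from all remaining symbols, a problem that reduces to validity in the guarded fragment. Without the proviso on constants, both problems are undecidable for arity three.

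## I. Introduction

An *interpolant* for formulas $\varphi$ and $\psi$ follows from $\varphi$, entails $\psi$, and mentions only symbols that occur in both. A logic has the *Craig interpolation property* if each of its valid implications has one. An *explicit definition* of a formula over a signature $\tau$ is a $\tau$-formula equivalent to it under a given background sentence. The *projective Beth definability property* guarantees such a definition whenever the symbols in $\tau$ determine the formula. With these properties, a validity test tells us whether an interpolant or a definition exists. Without them, existence is a decision problem of its own.

Jung and Wolter [10] studied this problem for the guarded fragment GF and the two-variable fragment FO², both without constants. For GF they proved 3ExpTime-completeness, and 2ExpTime-completeness for every arity bound $c\geq 3$. For FO² they proved 2ExpTime-hardness and membership in coN2ExpTime.

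The *triguarded fragment* TGF of Rudolph and Šimkus [16] combines the equality-free parts of these two logics. It requires a guard only for quantification over a formula with three or more free variables. For example, it contains $\forall x\forall y\exists z\,R(x,y,z)$, which belongs to neither fragment. Neither upper bound proof in [10] applies to TGF. The one for GF builds tree-like models, which TGF lacks, and the one for FO² relies on a reduction to binary symbols.

We determine the complexity of both existence problems for TGF. An input has *shared constants* if each of its constants occurs in both formulas (for interpolants) or belongs to $\tau$ (for definitions).

**Theorem 1.** *Explicit TGF-definability and TGF-interpolant existence are both*

1. *3ExpTime-complete for inputs without constants;*
2. *coN3ExpTime-complete for inputs with shared constants;*
3. *coN2ExpTime-complete in either of these cases if arities are bounded by a fixed $c\geq2$.*

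*Each lower bound holds already for defining a unary relation symbol from all other symbols. If constants need not be shared, then both problems are undecidable, even for arity at most three.*

Validity in the three cases is complete for 2ExpTime, coN2ExpTime and coNExpTime, respectively [11], [16]. So existence is always exactly one exponential harder. The statement about definitions from all other symbols separates TGF from GF, where that problem reduces to validity [9]. For $c=2$, our lower bound also applies to FO² and meets the upper bound of [10].

Theorem 1 does not cover inputs with equality, which [10] allows. This restriction is needed, since equality makes satisfiability in TGF undecidable [16].

As in [10], we characterize non-existence by pairs of bisimilar models. For the upper bounds, we treat mosaics as additional relation symbols. This lets us build the two models separately, without tree decompositions, and recover the bisimulation afterwards. For the lower bounds, we use a six-element structure to turn the undefinability of one symbol into a global condition: every element is bisimilar to a marked element. Under this condition a bisimilarity class can store a long word, and unguarded quantification can compare the words of any two classes.

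## II. Related Work

GF is due to Andréka, van Benthem and Németi [1], and its complexity was determined by Grädel [8]. For TGF, see [11], [12], [16]. Ten Cate and Comer [6] show that interpolation cannot be restored by a decidable extension of FO², under natural closure assumptions.

Interpolant existence is decidable for several description logics with nominals [3], and for equality-free FO² and some first-order modal logics [13]. It is undecidable for FO² with two equivalence relations [17]. The survey [14] reports the bounds of [10] for GF and FO². We know of no earlier study of the existence problems for TGF.

Several of our ingredients are borrowed.

- Sets of types of bisimilar tuples, and the use of bisimilar copies with different counter offsets, come from [3], [10].
- Encoding hidden symbols by paths to the defined symbol comes from [10].
- Connecting all pairs of realized 1-types is the key step in the satisfiability procedure of [16].
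- Addressing counter bits by tuples over two elements goes back to [8].
- Small structures whose elements are indistinguishable with few variables are a familiar source of counterexamples to interpolation and definability [2], [15].

## III. Preliminaries

Signatures consist of relation symbols and constants, and $\mathrm{sig}(\varphi)$ is the set of those occurring in $\varphi$. A *$\tau$-term* is a variable or a constant in $\tau$. A *$\tau$-atom* is a *relational atom* $R(\bar t)$ with $R\in\tau$, or an equality $t=t'$, formed from $\tau$-terms. We use equalities to describe structures, but they are not part of TGF.

TGF is built from $\top$ and relational atoms using the Boolean connectives and quantification $\exists\bar y\,\chi$. Here the variables $\bar y$ are free in $\chi$, and either

- $\chi$ has at most two free variables, or
- $\chi=\alpha\wedge\chi'$ for a relational atom $\alpha$, the *guard*, that contains all free variables of $\chi$.

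Universal quantifiers are abbreviations. The set TGF$(\tau)$ of formulas over $\tau$ is closed under substituting $\tau$-terms for free variables.

Let $\bar a$ be a $k$-tuple in a structure. For a tuple $\bar t$ of terms in $x_1,\dots,x_k$, we write $\bar t(\bar a)$ for its value at $\bar a$. An element is *$\tau$-named* if it is the value of a constant in $\tau$. The tuple $\bar a$ is *$\tau$-proper* if its entries are distinct and not $\tau$-named. It is *$\tau$-guarded* if $k\leq2$ or it satisfies a relational $\tau$-atom whose variables are exactly $x_1,\dots,x_k$. We omit $\tau$ when it is clear.

A *$\tau$-bisimulation* between $\mathfrak A$ and $\mathfrak B$ is a set $Z$ of pairs of equally long tuples such that, for all $(\bar a,\bar b)\in Z$:

- **(B1)** $\bar a$ and $\bar b$ satisfy the same $\tau$-atoms;
- **(B2)** $(\bar t(\bar a),\bar t(\bar b))\in Z$ for every tuple $\bar t$ of $\tau$-terms;
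- **(B3)** if $\bar a\bar a'$ is guarded, then $(\bar a\bar a',\bar b\bar b')\in Z$ for some $\bar b'$, and symmetrically for guarded tuples $\bar b\bar b'$.

We write $\bar a\sim_\tau\bar b$ if some $\tau$-bisimulation contains $(\bar a,\bar b)$. Bisimulations are closed under union, converse and composition, and isomorphisms of $\tau$-reducts induce bisimulations. Hence $\sim_\tau$ is an equivalence relation that satisfies (B1)–(B3). A *weak* bisimulation is defined in the same way, with (B1) required only for relational atoms.

Two elements are *twins* if swapping them preserves all relations. A structure is *rich* if each element has infinitely many twins. The structure $\mathfrak A^\omega$ has domain $\mathrm{dom}(\mathfrak A)\times\mathbb N$. Its relations are the preimages of those of $\mathfrak A$ under projection, and it interprets the $j$-th constant $c_j$ as $(c_j^{\mathfrak A},j)$. It is rich, and projection preserves the truth value of equality-free formulas.

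The following routine facts are proved in the appendix.

**Lemma 1.**

1. *Given (B1) and (B2), it suffices to check (B3) for guarded tuples that are proper.*
2. *$\tau$-bisimilar tuples satisfy the same TGF$(\tau)$-formulas, even if equalities are admitted as atoms.*
3. *Let $Z$ be a weak $\tau$-bisimulation between $\mathfrak A$ and $\mathfrak B$. The pairs of tuples that project into $Z$ and satisfy the same equalities between $\tau$-terms form a $\tau$-bisimulation between $\mathfrak A^\omega$ and $\mathfrak B^\omega$.*

## IV. Interpolants and Explicit Definitions

All input formulas are in TGF. *TGF-interpolant existence* asks, given $\varphi(\bar x)$ and $\psi(\bar x)$, whether some TGF-formula $\chi(\bar x)$ over $\mathrm{sig}(\varphi)\cap\mathrm{sig}(\psi)$ satisfies $\varphi\models\chi\models\psi$.

*Explicit TGF-definability* asks, given a sentence $\varphi$, a formula $\theta(\bar x)$ and a signature $\tau$, whether some $\chi(\bar x)\in\mathrm{TGF}(\tau)$ satisfies $\varphi\models\forall\bar x\,(\theta\leftrightarrow\chi)$. We assume that all symbols of $\tau$ occur in the input formulas, which can be arranged by adding tautologies.

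A *$\tau$-separator* for $\varphi_1(\bar x),\varphi_2(\bar x)$ is a formula $\chi(\bar x)\in\mathrm{TGF}(\tau)$ with $\varphi_1\models\chi$ and $\varphi_2\models\neg\chi$. Interpolants are separators for $\varphi,\neg\psi$, and definitions are separators for $\varphi\wedge\theta,\varphi\wedge\neg\theta$.

Following [10], call $\varphi_1,\varphi_2$ *jointly TGF$(\tau)$-consistent* if there are models $\mathfrak A_i\models\varphi_i(\bar a_i)$, $i=1,2$, with $\bar a_1\sim_\tau\bar a_2$. The next lemma adapts [10, Lemma 2] and is proved in the appendix.

**Lemma 2.** *TGF-formulas $\varphi_1,\varphi_2$ have no $\tau$-separator iff they are jointly TGF$(\tau)$-consistent. In that case the two models can be chosen rich.*

**Lemma 3.** *Explicit TGF-definability reduces in polynomial time to TGF-interpolant existence. The reduction preserves arity bounds, absence of constants, and sharing of constants.*

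*Proof.* Obtain $\varphi',\theta'$ by renaming all symbols outside $\tau$ to fresh ones. The definitions of $\theta$ over $\tau$ under $\varphi$ are exactly the interpolants for $\varphi\wedge\theta$ and $\varphi'\to\theta'$. ∎

The following example is used in all our lower bounds.

**Example 1.** Let $\Gamma=\mathbb Z_5\cup\{\infty\}$. For $j\in\mathbb Z_5$, let $\pi_j$ swap $j$ with $\infty$ and map every other $u$ to $2j-u$. Each $\pi_j$ is an involution without fixed points. For distinct $u,v$ there is exactly one $j$ with $\pi_j(u)=v$. This is the usual partition of the complete graph on six vertices into perfect matchings.

Take a unary symbol $P$ and binary symbols $L_j$. Put $\gamma_\infty(x)=P(x)$ and $\gamma_j(x)=\exists y\,(L_j(y,x)\wedge P(y))$, and let $\gamma=\bigvee_{u\in\Gamma}\gamma_u$. Let $\varphi_\Gamma$ be the conjunction, over $u\in\Gamma$ and $j\in\mathbb Z_5$, of

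$$\exists x\,\gamma_u(x),\qquad
\forall xy\,\big(\gamma_u(x)\to(L_j(x,y)\leftrightarrow\gamma_{\pi_j(u)}(y))\big),\qquad
\forall xy\,(L_0(x,y)\to\gamma(x)).$$

Interpreting $L_j$ by the graph of $\pi_j$ and $P$ by $\{\infty\}$ makes $\Gamma$ a model of $\varphi_\Gamma$, in which $\gamma_u$ defines $\{u\}$. All six elements are bisimilar over $\{L_0,\dots,L_4\}$, since a move along $\pi_j$ can be answered along $\pi_j$. So $P(x)$ has no explicit definition from the other symbols. ⊣

## V. Deciding Joint TGF(τ)-Consistency

This section proves items 1–3 of Theorem 1. By Lemmas 2 and 3, it suffices to give upper bounds for joint consistency and lower bounds for definability.

### A. Upper Bounds

Fix $\varphi_1(\bar x_0),\varphi_2(\bar x_0)$ and a signature $\tau$ containing all their constants. By (B3), we may add a dummy variable to make $\bar x_0$ nonempty. Let $s\geq 2$ be the input size, and let $w\leq s$ be the maximum of $2$ and all arities.

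Consider a quantified subformula $\theta(\bar x)=\exists\bar y\,\chi(\bar x,\bar y)$ of the input, with free variables exactly $\bar x$. Then $|\bar x\bar y|\leq w$. Introduce a relation symbol $Q_\theta$ of arity $|\bar x|$, possibly zero. Let $\sigma$ consist of the input symbols and all $Q_\theta$. For a subformula $\chi$, obtain the quantifier-free formula $\chi^\circ$ by replacing each maximal quantified subformula $\theta(\bar x)$ by $Q_\theta(\bar x)$.

The *type* $\mathrm{tp}(\bar a)$ of a $k$-tuple is the set of $\sigma$-atoms in $x_1,\dots,x_k$ that it satisfies. For $0\leq k\leq w$, a *mosaic of length $k$* is a set of pairs $(i,t)$, where $i\in\{1,2\}$ and $t$ is a type of a $k$-tuple. It is meant to list the types that one bisimilarity class realizes in the two models.

Introduce a $k$-ary relation symbol for each mosaic of length $k$. Let $\sigma^+$ and $\tau^+$ extend $\sigma$ and $\tau$ by these symbols. A $\sigma^+$-structure is *labelled* if each proper tuple of length at most $w$ carries exactly one mosaic, and no other tuple carries any.

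A *diagram* of length $k\leq s$ is the set of $\sigma^+$-atoms satisfied by a $k$-tuple in a labelled structure. It describes the finite substructure on that tuple and the named elements. We apply terms such as proper, guarded, type and mosaic to a diagram through the tuple it describes.

If $p$ is the diagram of $\bar a$, then $p[\bar t]$ denotes that of $\bar t(\bar a)$. We abbreviate $p[x_1,\dots,x_k]$ to $p|k$, and say that $p$ *extends* $p|k$. Two diagrams of equal length *match* if they contain the same $\tau^+$-atoms.

A *witness* is a pair $(M_1,M_2)$ of sets of diagrams satisfying the following for $i=1,2$.

- **(W1)** If $p\in M_i$ and $|\bar t|\leq s$, then $p[\bar t]\in M_i$.
- **(W2)** For each $\theta(\bar x)=\exists\bar y\,\chi(\bar x,\bar y)$ as above, every $q(\bar x,\bar y)\in M_i$ satisfying $\chi^\circ$ contains $Q_\theta(\bar x)$. Conversely, every $p(\bar x)\in M_i$ containing $Q_\theta(\bar x)$ is extended by such a $q$.
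- **(W3)** If $p\in M_i$ is proper, of length at most $w$, and of type $t$, then its mosaic contains $(i,t)$.
- **(W4)** If $p\in M_i$ is proper and $\tau$-guarded, and $(j,t)$ is in the mosaic of $p|k$, then there is $q\in M_j$ matching $p$ such that $q|k$ has type $t$.
- **(W5)** For all proper $p,p'\in M_i$ of length one, there is a proper $q\in M_i$ of length two with $q[x_1]=p$ and $q[x_2]=p'$.
- **(W6)** There are matching $p_1\in M_1$ and $p_2\in M_2$ of length $|\bar x_0|$ satisfying $\varphi_1^\circ$ and $\varphi_2^\circ$, respectively.

**Lemma 4.** *If there is a witness, then $\varphi_1,\varphi_2$ are jointly TGF$(\tau)$-consistent.*

*Proof.* For each $i$ we build a $\sigma^+$-structure $\mathfrak B_i$ in stages. Each stage is a finite structure with a family of subsets, called *bags*, each containing all named elements. A tuple is *covered* if it lies within a bag. We maintain two invariants:

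- every element, and every tuple in a relation, is covered;
- the $\sigma^+$-atoms of each covered tuple of length at most $s$ form a diagram in $M_i$.

Start with the structure described by $p_i$ from (W6), as a single bag. There are two kinds of steps.

*Extension step.* Let $\bar b$ be covered, and let $q\in M_i$ extend its diagram. Take a fresh copy of the structure described by $q$. Identify the part described by the first $|\bar b|$ variables with the substructure on $\bar b$ and the named elements. Add the copy to the current structure as a new bag.

*Pair step.* Let $(b,b')$ be uncovered. Then $b,b'$ are distinct and unnamed. Apply (W5) to their diagrams and add the atoms of the resulting $q$ that involve both elements. Add a bag consisting of $b$, $b'$ and the named elements.

Neither step adds an atom inside an old bag. In an extension step, the old structure and the copy agree on their intersection. In a pair step, no old atom involves both elements. So in both cases the new bag induces exactly the structure described by $q$, and (W1) preserves the invariants.

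Schedule the steps fairly and let $\mathfrak B_i$ be the limit. In it, all $\sigma$-guarded tuples are covered. Moreover, whenever $q\in M_i$ extends the diagram of a covered tuple $\bar b$, some covered $\bar b\bar b'$ has diagram $q$.

We show by induction that each subformula $\chi$ agrees with $\chi^\circ$ on covered tuples. Only the case $\theta=\exists\bar y\,\chi(\bar x,\bar y)$ needs attention. If $\chi(\bar b,\bar b')$ holds, then $\bar b\bar b'$ is $\sigma$-guarded and thus covered. By induction it satisfies $\chi^\circ$, and (W2) gives $Q_\theta(\bar b)$. Conversely, if $Q_\theta(\bar b)$ holds, then (W2) provides an extension satisfying $\chi^\circ$. It is realized by a covered tuple, which satisfies $\chi$ by induction. Hence the initial tuple of $\mathfrak B_i$ satisfies $\varphi_i$.

Let $Z$ consist of all pairs of covered tuples, from $\mathfrak B_1$ and $\mathfrak B_2$, that satisfy the same $\tau^+$-atoms. It contains the initial pair and satisfies (B1) and (B2).

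For (B3), let $(\bar a,\bar b)\in Z$, let $k=|\bar a|$, and let $\bar a\bar a'$ be proper and $\tau$-guarded, with diagram $p\in M_1$. The tuples $\bar a$ and $\bar b$ have the same mosaic. By (W3) it contains $(2,\mathrm{tp}(\bar b))$. So (W4) gives $q\in M_2$ matching $p$ such that $q|k$ has type $\mathrm{tp}(\bar b)$.

Since all constants are in $\tau$, every mosaic atom is a $\tau^+$-atom. The mosaic atoms of $q|k$ are therefore those of $\bar a$, and hence those of $\bar b$. Thus $q$ extends the diagram of $\bar b$ and is realized by a covered tuple $\bar b\bar b'$. This gives $(\bar a\bar a',\bar b\bar b')\in Z$. The other direction is symmetric. ∎

**Lemma 5.** *If $\varphi_1,\varphi_2$ are jointly TGF$(\tau)$-consistent, then there is a witness.*

*Proof.* Take rich models $\mathfrak A_1,\mathfrak A_2$ from Lemma 2. Interpret each $Q_\theta$ by $\theta$, and label each proper tuple $\bar a$ of length at most $w$ with the mosaic

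$$\{(j,\mathrm{tp}(\bar b))\mid j\in\{1,2\},\ \bar b\text{ in }\mathfrak A_j,\ \bar b\sim_\tau\bar a\}.$$

By (B1) and (B2), bisimilar tuples have matching diagrams. Let $M_i$ be the set of diagrams realized in $\mathfrak A_i$. Conditions (W1)–(W3) and (W6) are immediate.

For (W4), let $p$ be the diagram of $\bar a\bar a'$ and let $(j,t)$ be in the mosaic of $\bar a$. Choose $\bar b\sim_\tau\bar a$ of type $t$ in $\mathfrak A_j$. Extend it by (B3) to $\bar b\bar b'\sim_\tau\bar a\bar a'$, and take the diagram of $\bar b\bar b'$.

For (W5), let $a,a'$ realize $p,p'$. If $a=a'$, replace $a'$ by a different unnamed twin. Swapping unnamed twins is an automorphism, so it preserves types and mosaics. The diagram of $(a,a')$ is then as required. ∎

**Lemma 6.** *Existence of a witness is in N3ExpTime. It is in N2ExpTime for fixed $w$, and in 3ExpTime for inputs without constants.*

*Proof.* The number $h=(2s+1)(2s)^w$ bounds both the number of $\sigma$-atoms in $s$ variables and the number of labelled tuples in a diagram. There are at most $2^h$ types and $2^{2^{h+1}}$ mosaics of each length. So there are $2^{2^{O(h)}}$ diagrams. Within time $2^{2^{O(h)}}$ we can list them, guess $M_1,M_2$, and check (W1)–(W6). This is triple exponential in general and double exponential for fixed $w$.

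Without constants, a type of length at most one is determined by $O(s)$ atoms of the form $R(x_1,\dots,x_1)$. There are then only double exponentially many diagrams of length one. Enumerate the triple exponentially many pairs $(U_1,U_2)$ of sets of them.

For each pair, start with $M_i$ containing $U_i$ and all diagrams of length other than one. Delete diagrams that violate one of (W1)–(W4) until none does. Accept if the result satisfies (W5) and (W6).

Each of (W1)–(W4) either constrains a single diagram or requires, for a single diagram, the presence of others. So if a witness has $U_1,U_2$ as its sets of diagrams of length one, none of its diagrams is deleted. The result then has the same diagrams of length one as that witness, and inherits (W5) and (W6) from it. The procedure is thus correct, and it runs in triple exponential time. ∎

### B. Lower Bounds

#### 1) Homogeneous Models

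Let $\varphi$ be a TGF-sentence and $\tau\subseteq\mathrm{sig}(\varphi)$. Call the relation symbols of $\varphi$ outside $\tau$ *hidden*. Assume that no guard uses a hidden symbol, and fix a hidden unary symbol $V$. A model of $\varphi$ is *homogeneous* if each of its elements is $\tau$-bisimilar to one of its elements in $V$.

We translate $\varphi$ into a sentence $\varphi^*$. Take fresh symbols $P,L_j$ as in Example 1, a unary $D$, a binary $F$, and a $(k+1)$-ary $R'$ for each hidden $k$-ary $R$. Relativize all quantifiers of $\varphi$ to $D$. Then replace each hidden atom $R(\bar t)$ by

$$\rho_R(\bar t)=\exists y\,\big(R'(\bar t,y)\wedge\exists x\,(F(y,x)\wedge P(x))\big),$$

where $y$ does not occur in $\bar t$. Let $\varphi^*$ be the conjunction of the result with $\varphi_\Gamma$, $\exists x\,D(x)$, the atoms $D(c)$ for all constants $c$ of $\varphi$, and

$$\forall x\,\Big(D(x)\to\exists y\,\big(V'(x,y)\wedge\exists x\,(F(y,x)\wedge\gamma(x))\big)\Big).\tag{1}$$

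This is a TGF-sentence, computable in polynomial time. Let $\tau^*$ consist of $\tau$ and all fresh symbols except $P$. If $\tau$ contains all constants of $\varphi$, then $\tau^*=\mathrm{sig}(\varphi^*)\setminus\{P\}$.

**Lemma 7.**

1. *If $P(x)$ has no explicit definition over $\tau^*$ under $\varphi^*$, then $\varphi$ has a homogeneous model.*
2. *If $\varphi$ has a homogeneous model in which all tuples in hidden relations are $\tau$-guarded, then $P(x)$ has no such definition.*

*Proof.* (1) We first show that the group generated by the $\pi_j$ is transitive on ordered pairs of distinct elements of $\Gamma$. Any such pair $(u,v)$ with $u\neq\infty$ is mapped by $\pi_u$ to a pair $(\infty,a)$. For distinct $u,v\in\mathbb Z_5$, we have

$$\pi_u(u,v)=(\infty,2u-v),\qquad \pi_{2v-u}\pi_v(u,v)=(\infty,2v-u).$$

Since $3$ is invertible modulo $5$, any two distinct elements of $\mathbb Z_5$ can be written as $2u-v$ and $2v-u$ with $u\ne v$. So there is a single orbit.

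By Lemma 2, there are models $\mathfrak C,\mathfrak C'$ of $\varphi^*$ and $\tau^*$-bisimilar elements $e\in P^{\mathfrak C}$ and $e'\notin P^{\mathfrak C'}$. As $e$ has an $L_0$-successor, so does $e'$. Hence $e'$ satisfies $\gamma_v$ for some $v\neq\infty$.

Write $u\bowtie v$ if every $\gamma_u$-element of $\mathfrak C$ is bisimilar to a $\gamma_v$-element of $\mathfrak C'$, and conversely. If some $\gamma_u$-element of $\mathfrak C$ is bisimilar to some $\gamma_v$-element of $\mathfrak C'$, then (B3) and $\varphi_\Gamma$ give $\pi_j(u)\bowtie\pi_j(v)$. All these sets are nonempty, so the argument can be iterated. Every group element is a nonempty product of the involutions $\pi_j$. Therefore $u\bowtie v$ for all $u\neq v$.

Given $u$, choose $v\notin\{u,\infty\}$. From $u\bowtie v$ and $\infty\bowtie v$, we see that every $\gamma_u$-element of $\mathfrak C$ is bisimilar to an element of $P^{\mathfrak C}$.

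Let $\mathfrak A$ be the restriction of $\mathfrak C$ to $D$, with each hidden $R$ interpreted by the value of $\rho_R$ in $\mathfrak C$. Then $\mathfrak A\models\varphi$. Since $D\in\tau^*$, bisimilarity in $\mathfrak C$ restricts to a $\tau$-bisimulation on $\mathfrak A$.

For $a$ in $\mathfrak A$, sentence (1) gives $b,g$ with $V'(a,b)$, $F(b,g)$ and $\gamma(g)$. Choose $g'\in P^{\mathfrak C}$ bisimilar to $g$. Two applications of (B3) give $b',a'$ with $F(b',g')$, $V'(a',b')$ and $a'\sim_{\tau^*}a$. Thus $a'\in V^{\mathfrak A}$, and $\mathfrak A$ is homogeneous.

(2) Let $\mathfrak A$ be such a model. We may assume that it is rich. Indeed, $\mathfrak A^\omega$ satisfies $\varphi$, and its hidden tuples are guarded. It is homogeneous by Lemma 1(3), where we note that named elements of $\mathfrak A$ are bisimilar only to themselves and so lie in $V$.

A *switch* is a triple $(R,\bar a,u)$ such that

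- $R$ is hidden and $\bar a$ is $\tau$-bisimilar in $\mathfrak A$ to a tuple in $R^{\mathfrak A}$;
- $u\in\Gamma$, and $u=\infty$ is allowed only if $\bar a\in R^{\mathfrak A}$.

The domain of $\mathfrak C$ is the disjoint union of $\mathrm{dom}(\mathfrak A)$, $\Gamma$, and the set of switches. Interpret $\tau$ and all constants as in $\mathfrak A$, interpret $P,L_j$ as in Example 1, and let $D$ be $\mathrm{dom}(\mathfrak A)$. For each switch $e=(R,\bar a,u)$, put $\bar ae$ into $R'$ and $(e,u)$ into $F$.

Then $\rho_R$ defines $R^{\mathfrak A}$. By homogeneity, $(V,a,0)$ is a switch for every $a$, so (1) holds. Hence $\mathfrak C\models\varphi^*$. The following claim, proved in the appendix, completes the proof by Lemma 2.

**Claim 1.** *In $\mathfrak C$, the elements $\infty$ and $0$ of $\Gamma$ are $\tau^*$-bisimilar.* ∎

#### 2) Storing Words in Bisimilarity Classes

Fix $n\geq2$ and an alphabet $\Sigma=\{0,1\}^m$, with $m$ constant. We store words of length $K$ in three settings:

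- **(a)** $K=2^n$, with symbols of arity at most two and no constants;
- **(b)** $K=2^{2^n}$, with two constants $0,1$;
- **(c)** $K=2^{2^n}$, without constants.

We describe (a) and (b) first. Let $H,S$ be binary symbols, and call $x$ a *cell* if $H(x,x)$ holds. A cell carries a number $\mathrm{pos}(x)\in\mathbb Z_K$ and letters $\ell_{-1}(x),\ell_0(x),\ell_1(x)\in\Sigma$. An $H$-pair carries a number $\mathrm{idx}(x,y)\in\mathbb Z_K$ and a letter $\ell(x,y)$. Each letter is stored in $m$ unary or binary symbols, respectively.

The hidden symbols are $V$ and those storing $\mathrm{pos}$ and the $\ell_\delta$. All other symbols, including the constants and the symbols introduced later, belong to $\tau$. The axioms below are universally closed, and their first atom is the guard.

We need polynomial-size formulas that, on $H$-pairs $(x,y)$, express $r=r'$, $r'=r+1$ modulo $K$, and $r=j$ for $j<n$. Here $r,r'$ range over $\mathrm{pos}(x)$, $\mathrm{pos}(y)$ and $\mathrm{idx}(x,y)$. For a single cell we take $y=x$. In (a), each number is stored in $n$ unary or binary symbols, and these tests are quantifier-free.

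In (b), the bits of a number are addressed by tuples $\bar u\in\{0,1\}^n$. The bit $r(\bar u)$ is given by an atom $C(x,\bar u)$, $C(y,\bar u)$ or $I(x,y,\bar u)$, respectively. Without equality we cannot restrict a quantifier to $\{0,1\}$, so we make all other values behave like $0$ or $1$.

Take a unary symbol $O$ and a $(2n+2)$-ary symbol $G$. Write $\bar u[k\mapsto b]$ for the result of replacing the $k$-th entry of $\bar u$ by $b$. Add $O(1)\wedge\neg O(0)$ and, for all $r$, $1\leq k\leq n$ and $b\in\{0,1\}$,

$$\begin{aligned}
H(x,y)&\to G(x,y,0,\dots,0),\\
G(x,y,\bar u,\bar v)&\to G(x,y,\bar v,\bar u)\wedge G(x,y,\bar u[k\mapsto b],\bar v),\\
G(x,y,\bar u,\bar v)&\to\big((O(u_k)\leftrightarrow O(b))\to(r(\bar u)\leftrightarrow r(\bar u[k\mapsto b]))\big).
\end{aligned}$$

For an $H$-pair, the set of $(\bar u,\bar v)$ satisfying $G(x,y,\bar u,\bar v)$ is nonempty and closed under replacing any entry by $0$ or $1$. Replacing every entry by the constant with the same $O$-value changes neither $r(\bar u)$ nor $r(\bar v)$. The following formulas therefore express $r=r'$, $r=j$ and $r'=r+1$:

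$$\begin{gathered}
\forall\bar u\,\big(G(x,y,\bar u,\bar u)\to(r(\bar u)\leftrightarrow r'(\bar u))\big),\\
\forall\bar u\,\big(G(x,y,\bar u,\bar u)\to(r(\bar u)\leftrightarrow\beta_j(\bar u))\big),\\
\forall\bar u\,\Big(G(x,y,\bar u,\bar u)\to\big((r(\bar u)\leftrightarrow r'(\bar u))\leftrightarrow\exists\bar v\,(G(x,y,\bar u,\bar v)\wedge\bar v<\bar u\wedge\neg r(\bar v))\big)\Big).
\end{gathered}$$

Here $\bar v<\bar u$ and $\beta_j(\bar u)$ are Boolean combinations of $O$-atoms. The former compares addresses, and the latter lists the addresses of the 1-bits of $j$. The last formula says that a bit is unchanged exactly when some lower bit of $r$ is zero.

In both settings, add the following axioms, for $\delta\in\{-1,0,1\}$:

$$\begin{aligned}
H(x,y)&\to H(x,x)\wedge H(y,y), &&(2)\\
H(x,x)&\to(\exists y\,S(y,x))\wedge(V(x)\to\mathrm{pos}(x)=0), &&(3)\\
S(x,y)&\to H(x,y)\wedge\mathrm{pos}(y)=\mathrm{pos}(x)+1, &&(4)\\
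H(x,x)&\to\exists y\,(H(x,y)\wedge\mathrm{idx}(x,y)=\mathrm{pos}(x)), &&(5)\\
H(x,y)&\to\big(\mathrm{idx}(x,y)=\mathrm{pos}(x)+\delta\to\ell(x,y)=\ell_\delta(x)\big). &&(6)
\end{aligned}$$

Call all axioms so far the *word axioms*.

Setting (c) is obtained by translation from (b). Let $\psi$ be the conjunction of the word axioms and any further axioms in which every quantifier has a guard from $\tau$. Replace $0,1$ by new variables $\bar z=z_0z_1$, and append $\bar z$ to the arguments of every atom whose symbol is not $V$. With a new binary symbol $B\in\tau$, form

$$\exists\bar z\,B(\bar z)\wedge\forall\bar z\,(B(\bar z)\to\psi(\bar z)).$$

All guards contain $\bar z$, so this is a TGF-sentence. In (c), a cell is a tuple $a\bar e$ with $B(\bar e)$ and $H(a,a,\bar e)$. An $H$-pair is a tuple $ab\bar e$ with $B(\bar e)$ and $H(a,b,\bar e)$. Bisimilarity of cells and pairs refers to these whole tuples. We suppress the parameters $\bar e$ in the notation.

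**Lemma 8.** *In each setting, the following hold in every homogeneous model of the word axioms.*

1. *For each cell $a$ and $j\in\mathbb Z_K$, there is a cell $a'\sim_\tau a$ with $\mathrm{pos}(a')=j$. If $H(a,b)$ holds, then also $(a',b')\sim_\tau(a,b)$ for some $b'$.*
2. *There are words $w_a:\mathbb Z_K\to\Sigma$, equal for bisimilar cells, such that $\ell_\delta(a)=w_a(\mathrm{pos}(a)+\delta)$ for all cells $a$ and all $\delta$.*

*Proof.* (1) By (2)–(4), there is an $S$-path of cells of length $j$ ending in $a$. Its first element is bisimilar to an element of $V$. Using (B2) and (B3), copy the path edge by edge, starting from that element. In (c), first copy the parameters using the guard $H(x,x,\bar z)$; their copies satisfy $B$ because $B\in\tau$.

The copied path starts at position $0$ by (3). By (4), it ends in a cell $a'\sim_\tau a$ at position $j$. The statement about $b$ follows from (B3).

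(2) Fix $a$ and $j$, and choose $a'$ as in (1). By (5), $a'$ has an $H$-successor with index $j$. Since $\mathrm{idx}$ is given by $\tau$-atoms, so does $a$.

For any such successor $b$ of $a$, choose $(a',b')\sim_\tau(a,b)$. Then (6) gives $\ell(a,b)=\ell(a',b')=\ell_0(a')$. So $\ell(a,b)$ does not depend on $b$, and we define $w_a(j)$ to be this letter. By (B3), bisimilar cells receive the same word. The required equations follow from (6). ∎

For the converse directions of our reductions we use a *standard model* $\mathfrak A_U$, where $U$ is a nonempty set of words of length $K$. Its domain is $(U\times\mathbb Z_K)\cup\{0,1\}$, and $H$ contains all pairs from $U\times\mathbb Z_K$. We set:

- $\mathrm{pos}(v,i)=i$ and $\ell_\delta(v,i)=v(i+\delta)$;
- $S$ links $(v,i)$ to $(v,i+1)$, and $V=(U\times\{0\})\cup\{0,1\}$;
- for $x=(v,i)$ and $y=(v',i')$, $\mathrm{idx}(x,y)$ is $i'-i$ if $v=v'$, and otherwise the least position at which $v$ and $v'$ differ;
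- for the same $x,y$, $\ell(x,y)=v(\mathrm{idx}(x,y))$.

In (b), $O=\{1\}$, and $G$ contains the tuples consisting of two cells followed by $2n$ entries from $\{0,1\}$. The relations $C,I$ contain only the tuples needed to store the numbers. In (c), we also append $(0,1)$ to the tuples of every relation but $V$, and put $B=\{(0,1)\}$.

The word axioms hold, with $(v,2i)$ witnessing (5) for $(v,i)$. The shift $(v,i)\mapsto(v,i+1)$, fixing $0$ and $1$, is an automorphism of the $\tau$-reduct. So $\mathfrak A_U$ is homogeneous, and it stays homogeneous when shift-invariant relations are added. Every hidden tuple has length one or is guarded by $G$ or $H$. Thus Lemma 7(2) applies to these models.

#### 3) Bounded Arity, and the General Case with Constants

A *domino system* is a finite set $T$ of tiles with relations $\Delta_1,\Delta_2\subseteq T^2$. A tiling assigns tiles to positions so that the tiles at $p$ and $p+e_d$ form a pair in $\Delta_d$, where $e_1,e_2$ are the unit vectors.

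Consider the problem whether, given $t_0,\dots,t_{n-1}\in T$, the torus $(\mathbb Z_{2^K})^2$ has a tiling with $t_k$ at $(k,0)$ for all $k<n$. For suitable fixed domino systems, this is N2ExpTime-hard when $K=2^n$ and N3ExpTime-hard when $K=2^{2^n}$. This follows by padding from [5, Theorem 6.1.2].

We work in setting (a) or (b), with $\Sigma=\{0,1\}^2$. A word of length $K$ is then a position on the torus, written least significant bits first. Write $\ell^d_\delta$ for the $d$-th bit of $\ell_\delta$. For $d=1,2$, let $\mathrm{inc}_d(x,y)$ be

$$\ell_0^{3-d}(x)=\ell_0^{3-d}(y)\ \wedge\ \Big(\ell_0^d(x)\neq\ell_0^d(y)\leftrightarrow\big(\mathrm{pos}(x)=0\vee(\ell^d_{-1}(x)=1\wedge\ell^d_{-1}(y)=0)\big)\Big).$$

Two words $v,v'$ pass this test at all $K$ positions iff $v'=v+e_d$.

Take unary symbols $T_t$, $t\in T$, and binary symbols $N_1,N_2,E$. The sentence $\varphi$ contains the word axioms. It also states that every cell has exactly one tile and has both an $N_1$- and an $N_2$-successor, and that some $N_1$-path of cells carries $t_0,\dots,t_{n-1}$. Two variables suffice for these statements. Its remaining conjuncts are

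$$\begin{aligned}
&N_d(x,y)\to H(x,y)\wedge E(x,y)\wedge\mathrm{inc}_d(x,y)\wedge\bigvee_{(t,t')\in\Delta_d}(T_t(x)\wedge T_{t'}(y)), &&(7)\\
&H(x,y)\to\big(E(x,y)\leftrightarrow\mathrm{pos}(x)=\mathrm{pos}(y)\big), &&(8)\\
&H(x,y)\wedge E(x,y)\wedge\mathrm{idx}(x,y)=\mathrm{pos}(x)\wedge\ell_0(x)=\ell_0(y)\to\bigwedge_{t\in T}(T_t(x)\leftrightarrow T_t(y)), &&(9)
\end{aligned}$$

and the unguarded axiom

$$\forall xy\,\big(H(x,x)\wedge H(y,y)\to H(x,y)\big).\tag{10}$$

By (9), the index of an $E$-pair with different tiles must point to a position at which the two words differ.

**Lemma 9.** *If $\varphi$ has a homogeneous model, then the required tiling exists. If the tiling exists, then an expansion of a standard model by shift-invariant relations satisfies $\varphi$.*

*Proof.* Take a homogeneous model, and suppose $N_d(a,b)$. For each $j$, Lemma 8 gives $(a',b')\sim_\tau(a,b)$ with $\mathrm{pos}(a')=j$. By (7) and (8), $\mathrm{pos}(b')=j$ and $\mathrm{inc}_d(a',b')$ holds. Hence $w_b=w_a+e_d$. As every cell has both successors, every position on the torus is the word of some cell.

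Now let $w_a=w_b$. We show that $a,b$ have the same tile. Passing to bisimilar cells preserves words and tiles, so we may assume $\mathrm{pos}(a)=\mathrm{pos}(b)=0$. By (10) and (8), $H(a,b)$ and $E(a,b)$ hold.

Put $j=\mathrm{idx}(a,b)$, and choose $(a',b')\sim_\tau(a,b)$ with $\mathrm{pos}(a')=j$. Then $\mathrm{idx}(a',b')=j$ and $E(a',b')$ holds, so $\mathrm{pos}(b')=j$. It follows that

$$\ell_0(a')=w_a(j)=w_b(j)=\ell_0(b').$$

By (9), $a',b'$ have the same tile, and so do $a,b$.

Placing the tile of $a$ at position $w_a$ is therefore well defined, and it is a tiling by (7). A translation of the torus moves $t_0,\dots,t_{n-1}$ to the required positions.

Conversely, given a tiling, let $U$ be the set of all words. Give $(v,i)$ the tile at position $v$, and link it by $N_d$ to $(v+e_d,i)$. Let $E$ relate cells with equal second components. These relations are shift-invariant. Axiom (9) holds because, by the choice of $\mathrm{idx}$, its premise fails for cells with different words. The other axioms are immediate. ∎

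By Lemmas 7 and 9, $P(x)$ is definable under $\varphi^*$ from all other symbols iff there is no tiling. Setting (b) gives coN3ExpTime-hardness. In setting (a), all hidden symbols are unary, so $\varphi^*$ has arity at most two and no constants. This gives coN2ExpTime-hardness for every $c\geq2$.

*Remark.* Over symbols of arity at most two, TGF-formulas with at most one free variable can be rewritten with two variables. By Lemmas 1(2) and 2, allowing equality in a definition does not help for equality-free inputs. So setting (a) also gives coN2ExpTime-hardness of explicit FO²-definability, with or without equality.

#### 4) The General Case without Constants

By [7] and padding, there is an alternating Turing machine $M$ with a 3ExpTime-hard language that stays within $K=2^{2^n}$ tape squares on inputs of length $n$. We may assume that all its computations halt and that each nonhalting configuration has a first and a second successor.

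Configurations are words of length $K$ over a fixed alphabet $\Sigma$, with the state attached to the scanned letter. There are functions $f_1,f_2:\Sigma^3\to\Sigma$ that give letter $j$ of the respective successor from letters $j-1,j,j+1$. Indices can be read modulo $K$, because the head never leaves the tape.

Take unary symbols $X_0,X_1,X_2$ and binary symbols $N_1,N_2$. Add to the word axioms the sentence $\exists x\,(H(x,x)\wedge X_0(x))$ and, for $d=1,2$,

$$N_d(x,y)\to H(x,y)\wedge\mathrm{pos}(x)=\mathrm{pos}(y)\wedge\ell_0(y)=f_d(\ell_{-1}(x),\ell_0(x),\ell_1(x)).\tag{11}$$

Under the guard $H(x,x)$, also require:

- if $X_0(x)$, then $\ell_0(x)$ is letter number $\mathrm{pos}(x)$ of the initial configuration;
- if $X_d(x)$, then $\exists y\,N_d(x,y)$, for $d=1,2$;
- $\ell_0(x)$ contains no rejecting state;
- if $\ell_0(x)$ contains an existential state, then $X_1(x)\vee X_2(x)$;
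- if $\ell_0(x)$ contains a universal state, then $X_1(x)\wedge X_2(x)$.

The first requirement uses only the tests $\mathrm{pos}(x)=j$ for $j<n$, since all other letters are blank. Every quantifier has a guard from $\tau$. Let $\varphi$ be the translation of these axioms into setting (c).

**Lemma 10.** *If $\varphi$ has a homogeneous model, then $M$ accepts. If $M$ accepts, then an expansion of a standard model by shift-invariant relations satisfies $\varphi$.*

*Proof.* In a homogeneous model, let $U$ be the set of words $w_a$. Since $X_0\in\tau$, Lemma 8 shows that every cell in $X_0$ stores the initial configuration. As in Lemma 9, axiom (11) shows that $N_d(a,b)$ makes $w_b$ the result of applying $f_d$ at every position of $w_a$.

If $w_a$ is a configuration, pass to a bisimilar cell whose $\mathrm{pos}$-value is the head position. The requirements on that cell show that $w_a$ is not rejecting. They also show that $U$ contains one successor of $w_a$ if it is existential, and both if it is universal. By induction on the remaining running time, $M$ accepts from every reachable configuration in $U$, including the initial one.

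Conversely, let $U$ consist of the reachable configurations from which $M$ accepts. In $\mathfrak A_U$, let $X_0$ mark the cells of the initial configuration. Link $(v,i)$ by $N_d$ to $(v',i)$ if $v'\in U$ is the $d$-th successor of $v$. Let $X_d$ mark the cells with an $N_d$-successor. With the parameters appended, these relations are shift-invariant and satisfy the axioms. ∎

By Lemmas 7 and 10, $P(x)$ is definable from all other symbols under the constant-free sentence $\varphi^*$ iff $M$ rejects. This gives 3ExpTime-hardness and completes items 1–3 of Theorem 1.

## VI. Constants That Are Not Shared

It remains to show that the restriction on constants is needed. It is undecidable whether a given domino system tiles $\mathbb Z^2$ [4]. By König's lemma, this is equivalent to tiling $\mathbb N^2$.

Let $\tau$ consist of a ternary symbol $W$ and binary symbols $T_t$, $t\in T$. Let $c$ be a constant outside $\tau$. The sentence $\varphi$ says that the $T_t$ are pairwise disjoint, and that

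$$\begin{gathered}
\exists xy\,W(c,x,y),\qquad\forall xy\,(W(c,x,y)\to\exists x\,W(c,y,x)),\\
\forall zxy\,\Big(W(z,x,y)\to\bigvee_{(t,t')\in\Delta_1}(T_t(z,x)\wedge T_{t'}(z,y))\Big),\\
\forall zxy\,\Big(W(z,x,y)\wedge V(z)\to W(c,x,y)\wedge\bigvee_{(t,t')\in\Delta_2}(T_t(z,x)\wedge T_{t'}(c,x))\Big).
\end{gathered}$$

**Lemma 11.** *The sentence $\varphi$ has a homogeneous model iff the domino system tiles $\mathbb Z^2$.*

*Proof.* In a homogeneous model, choose $e\in V$ with $e\sim_\tau c$. A *row at $z$* is a sequence $a_0,a_1,\dots$ with $W(z,a_k,a_{k+1})$ for all $k$. The pairs $(z,a_k)$ carry a unique sequence of tiles, which respects $\Delta_1$.

There is a row at $c$. By (B2) and (B3), every row at $c$ can be copied to a row at $e$ with the same tiles. By the last axiom, the copy is also a row at $c$, and its tiles at $c$ fit above its tiles at $e$. Repeating this step tiles $\mathbb N^2$.

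Conversely, let $f$ be a tiling of $\mathbb Z^2$. Take the domain $\mathbb Z\cup\mathbb Z^2$, with $c=1$ and $V=\{0\}\cup\mathbb Z^2$. For all $p,k,i\in\mathbb Z$, put $(p,(k,i),(k,i+1))$ into $W$ and $(p,(k,i))$ into $T_{f(i,p+k)}$. This is a model of $\varphi$. The map $p\mapsto p+1$, $(k,i)\mapsto(k-1,i)$ is an automorphism of its $\tau$-reduct, so the model is homogeneous. ∎

The only hidden relation is unary, so both parts of Lemma 7 apply. Thus $P(x)$ is definable over $\tau^*$ under $\varphi^*$ iff there is no tiling. All arities are at most three. With Lemma 3, this proves the last statement of Theorem 1.

## VII. Conclusion

When constants are shared, interpolant and definition existence remain decidable for the equality-free combination of GF and FO². Their complexity is one exponential above validity in each of the cases considered.

Our algorithms rest on a compactness argument, and we have not bounded the size of TGF-interpolants. We have also not treated unshared constants for arity two. A further question is which restricted uses of equality can be added to TGF while keeping the existence problems decidable.

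## Appendix

### Proofs for Section III

*Proof of Lemma 1.* (1) Let $(\bar a,\bar b)\in Z$ and let $\bar a\bar a'$ be guarded. Let $\bar e$ list the distinct unnamed entries of $\bar a$, and $\bar e'$ the remaining distinct unnamed entries of $\bar a'$. Then $\bar a\bar a'=\bar t(\bar e\bar e')$ for a tuple $\bar t$ of $\tau$-terms that uses every variable. The proper tuple $\bar e\bar e'$ is guarded: either it has length at most two, or we substitute $\bar t$ into the guard of $\bar a\bar a'$.

Let $\bar f$ be the entries of $\bar b$ corresponding to $\bar e$. By (B2), $(\bar e,\bar f)\in Z$. The proper case gives $(\bar e\bar e',\bar f\bar f')\in Z$. Apply (B2) with $\bar t$. The tuple $\bar t(\bar f\bar f')$ begins with $\bar b$, because $\bar a$ and $\bar b$ satisfy the same equalities.

(2) Use induction on formulas. For $\exists\bar y\,\chi$, restrict the two tuples to its free variables by (B2). A witness for the quantifier extends one of them to a guarded tuple, and (B3) supplies a witness for the other.

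(3) Conditions (B1) and (B2) are immediate, so by (1) we consider a proper guarded tuple $\bar a\bar a'$ and a partner $\bar b$ of $\bar a$. The projection of $\bar a\bar a'$ is guarded. So $Z$ provides a corresponding extension of the projection of $\bar b$. Lift the added entries to distinct unnamed elements outside $\bar b$. ∎

### Proofs for Section IV

*Proof of Lemma 2.* Joint consistency excludes a separator by Lemma 1(2).

Suppose that there is no separator. Let $\Phi(\bar x)$ be the set of TGF$(\tau)$-consequences of $\varphi_1$. By compactness, $\Phi\cup\{\varphi_2\}$ holds of some $\bar a_2$ in a structure $\mathfrak A_2$. The TGF$(\tau)$-theory of $\bar a_2$ is consistent with $\varphi_1$, since otherwise $\Phi$ would contain the negation of one of its formulas. Let $\mathfrak A_1,\bar a_1$ satisfy both. We may take both structures to be $\omega$-saturated.

The pairs of tuples satisfying the same TGF$(\tau)$-formulas form a weak bisimulation. Condition (B2) follows from closure under substitution. For (B3), let $(\bar a,\bar b)$ be such a pair, let $\bar a\bar a'$ have guard $\alpha$, and let $\chi\in\mathrm{TGF}(\tau)$ hold of $\bar a\bar a'$. Then $\exists\bar y\,(\alpha\wedge\chi)$ holds of $\bar a$, and hence of $\bar b$. For tuples of length at most two, omit $\alpha$ and any vacuous quantifiers. By saturation, one tuple $\bar b\bar b'$ satisfies all these $\chi$.

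Lift $\bar a_1,\bar a_2$ to proper tuples of $\mathfrak A_1^\omega,\mathfrak A_2^\omega$. The lifts satisfy $\varphi_1,\varphi_2$ and are bisimilar by Lemma 1(3). Both structures are rich. ∎

### Proofs for Section V

*Proof of Claim 1.* Write $\sim$ for $\tau$-bisimilarity in $\mathfrak A$. Define an equivalence $\approx$ on the elements of $\mathfrak C$ as follows. On $\mathfrak A$ it is $\sim$. All elements of $\Gamma$ are equivalent. Switches $(R,\bar a,u)$ and $(R,\bar b,v)$ are equivalent if $\bar a\sim\bar b$.

Call a proper pair *loose* if it neither lies within $\mathfrak A$ nor consists of a switch $(R,\bar a,u)$ and an entry of $\bar a$. Let $Z$ be the closure under (B2) of the following pairs:

- **(i)** $(\bar a,\bar b)$ with $\bar a\sim\bar b$;
- **(ii)** $(\bar ae,\bar bf)$ for equivalent switches $e=(R,\bar a,u)$ and $f=(R,\bar b,v)$;
- **(iii)** $(ee',ff')$ for loose pairs that satisfy the same $F$- and $L_j$-atoms and have $e\approx f$ and $e'\approx f'$.

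The set $Z$ is symmetric. It contains $((\infty,0),(0,\infty))$ by (iii), and hence relates $\infty$ to $0$. Note that $Z$ relates single elements only if they are $\approx$-equivalent, and that it agrees with $\sim$ on tuples from $\mathfrak A$. We show that it is a $\tau^*$-bisimulation.

Condition (B1) is clear for (i). In (ii), the only true relational atoms involving the switch have the form $R'(\bar t,y)$ with $\bar t(\bar a)=\bar a$. These are preserved because $\bar a$ and $\bar b$ satisfy the same equalities. In (iii), atoms involving at most one of the two elements are handled by (i) and (ii), or by the fact that no $\pi_j$ has a fixed point. By looseness, a true relational atom involving both uses $F$ or some $L_j$.

For (B3), let $(\bar e,\bar f)\in Z$ and let $\bar e\bar e'$ be proper and $\tau^*$-guarded, with $\bar e'$ nonempty. By the definition of the relations of $\mathfrak C$, one of three cases applies.

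*Case 1: $\bar e\bar e'$ lies in $\mathfrak A$.* Then it is $\tau$-guarded and $\bar e\sim\bar f$. Use (B3) in $\mathfrak A$.

*Case 2: $\bar e\bar e'$ consists of a switch $g=(R,\bar a,u)$ and zero or more entries of $\bar a$.* It suffices to find a pair of kind (ii), with first component $\bar ag$, from which $(\bar e,\bar f)$ arises by (B2).

Suppose $g$ occurs in $\bar e$. Since $\bar e$ is not a loose pair, either $(\bar e,\bar f)$ already arises from (ii), or $\bar e=g$ and $\bar f$ is an equivalent switch. In both cases the required pair exists.

Otherwise $\bar e$ consists of entries of $\bar a$, and $\bar e\sim\bar f$. The tuple $\bar a$ is $\tau$-guarded, being bisimilar to a tuple in $R^{\mathfrak A}$. So there is $\bar b\sim\bar a$ that has $\bar f$ in the places of $\bar e$. Use $\bar b$ and the switch $(R,\bar b,0)$.

*Case 3: $\bar e\bar e'$ is an element of $\Gamma$ or a loose pair.* If $\bar e$ is empty, answer with $\bar e'$ itself. Otherwise we have a loose pair $(e,e')$ and $f\approx e$, and we choose $f'$ as follows.

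- If $e,e'\in\Gamma$ and $e'=\pi_j(e)$, take $f'=\pi_j(f)$.
- If $e\in\Gamma$ and $e'=(R,\bar a,e)$, take $f'=(R,\bar b,f)$ for some $\bar b\in R^{\mathfrak A}$ with $\bar b\sim\bar a$.
- If $e\in\Gamma$ and $e'=(R,\bar a,u)$ with $u\neq e$, take $f'=(R,\bar a,v)$ with $v\in\mathbb Z_5\setminus\{f\}$.
- If $e$ is a switch and $e'\in\Gamma$, take the $F$-successor of $f$ if $F(e,e')$ holds, and any other element of $\Gamma$ if it does not.

In the remaining cases no $F$- or $L_j$-atoms can hold, so any $f'\approx e'$ with $(f,f')$ loose will do.

- If one of $e,e'$ is in $\Gamma$ and the other in $\mathfrak A$, take $f'=e'$.
- If both are switches and $e'=(R,\bar a,u)$, take a switch $(R,\bar a,v)\neq f$ with $v\in\mathbb Z_5$.
- If $e$ is a switch and $e'$ is in $\mathfrak A$, take an unnamed twin of $e'$ outside the tuple of $f$.
- If $e$ is in $\mathfrak A$ and $e'=(R,\bar a,u)$, replace all occurrences of $f$ in $\bar a$ by an unnamed twin outside $\bar a$. This gives $\bar b\sim\bar a$ not containing $f$. Take $f'=(R,\bar b,0)$.

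The twins exist because $\mathfrak A$ is rich. In every case $(ee',ff')$ is of kind (iii). By Lemma 1(1), $Z$ is a $\tau^*$-bisimulation. ∎
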